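\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Regression with Unknown Truncation\\ via Randomly Shifted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated linear regression asks for a regressor $w^\star\in\R^d$ from data in which a pair $(x,y)$ is kept only if $y$ belongs to a survival set $S^\star$. Kouridakis, Mehrotra, Kalavasis, and Caramanis \cite{KMKC26} proved that accuracy $\eps$ is achievable in $\poly(dk/\eps)$ time when the features are sub-Gaussian and $S^\star$ is an unknown union of $k$ intervals. Their proof learns $S^\star$ from positive examples and then analyzes stochastic gradient descent on a perturbed likelihood.

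We give a self-contained proof of their theorem that consists of two integrations by parts, Chebyshev's inequality, and a majority vote. The estimator solves a weighted linear system given by Stein's identity. Its weight is a randomly shifted periodic function, chosen without looking at the data, and $S^\star$ is never estimated. The proof also gives a stronger statement: fourth moments suffice, $\|w^\star\|$ may be arbitrary, and the sample complexity is a polynomial of fixed degree in all the parameters.
\end{abstract}

\section{Introduction}

A dataset is \emph{truncated} if the observations outside some region were discarded before the analyst saw it. An income study that enrolls only households below a threshold is a standard example. Least squares is generally biased on such data, and correcting this bias is an old problem in statistics and econometrics \cite{Tob58,Mad83}.

We consider the basic model of this situation. A feature vector $x\in\R^d$ has an unknown distribution $\cD$, its response is $y=\ip{w^\star}{x}+\xi$ with independent noise $\xi\sim\mathcal N(0,1)$, and we see the pair only if $y\in S^\star$. The task is to recover $w^\star$.

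\paragraph{Prior Work.}
For known $S^\star$, Daskalakis, Gouleakis, Tzamos, and Zampetakis \cite{DGTZ19} gave a polynomial-time algorithm. For unknown $S^\star$, some restriction on the set is unavoidable \cite{DGTZ18}, and a natural one is that it is a union of at most $k$ intervals. Lee, Mehrotra, and Zampetakis \cite{LMZ24} solved this case in time $d^{\poly(k/\eps)}$ for Gaussian features. Kouridakis, Mehrotra, Kalavasis, and Caramanis \cite{KMKC26} then reached time $\poly(dk/\eps)$ for sub-Gaussian features. To our knowledge, theirs is the only proof of this result. Much of its length goes into learning an approximation of $S^\star$ and tracking the effect of the approximation error on the likelihood.

\begin{mdframed}
\textbf{Main Question.} Does the theorem of \cite{KMKC26} have a direct proof that needs neither an estimate of $S^\star$ nor a likelihood?
\end{mdframed}

\paragraph{Our Contributions.}
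We give such a proof, under the following hypotheses.

\begin{assumption}[Survival Probability]\label{a:mass}
Before truncation, $\Pr[y\in S^\star]\ge\alpha$, where $\alpha\in(0,1]$.
\end{assumption}

\begin{assumption}[Fourth Moments]\label{a:mom}
For some $M\ge1$, all unit vectors $v$ satisfy $\E_{x\sim\cD}\ip{v}{x}^4\le M^4$.
\end{assumption}

\begin{assumption}[Identifiability]\label{a:id}
For some $\rho\in(0,1)$, the law $\cD_{\mathrm{obs}}$ of the features that survive truncation satisfies $\E_{x\sim\cD_{\mathrm{obs}}}[xx^\top]\succeq\rho^2 I$.
\end{assumption}

\noindent Assumptions~\ref{a:mass} and~\ref{a:id} are those of \cite{KMKC26}. In place of Assumption~\ref{a:mom}, that work assumes that $\cD$ is $\sigma$-sub-Gaussian with $\sigma\geq1$, that $\|\E_{x\sim\cD}\,x\|\le\beta$, and that $\|w^\star\|\le R$. The first two conditions imply Assumption~\ref{a:mom} with $M=\sigma+\beta$ (Fact~\ref{f:sg}), and we do not use the third.

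\begin{theorem}[Informal; see Theorem~\ref{t:main}]
Under Assumptions~\ref{a:mass}--\ref{a:id}, if $S^\star$ is an unknown union of at most $k$ intervals, then $w^\star$ can be estimated to Euclidean error $\eps$, with probability $0.99$, using $\poly(d,k,1/\eps,M,1/\alpha,1/\rho)$ samples and time.
\end{theorem}

\noindent For constant $M,\alpha,\rho$, the number of samples is $O(k^2d^2+k^6d/\eps^2)$. For comparison, the explicit bound in \cite[Remark~3.2]{KMKC26} is $k\cdot(d/\eps)^{\widetilde O((\sigma+\beta)^6/(\rho^4\alpha^2))}$.

\paragraph{Technical Overview.}
The proof in \cite{KMKC26} combines a warm start, a smoothness lemma, a positive-only learning theorem \cite{LMZ25}, a strong convexity bound, a perturbation bound for the minimizer, an approximate sampler for truncated Gaussians, and a convergence theorem for descent with biased gradients. We use none of these. Our starting point is a different method for known survival sets.

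\paragraph{Approach with known $S^\star$.}
Let $\phi$ be a bounded Lipschitz function that vanishes at the endpoints of the intervals of $S^\star$. Gaussian integration by parts on $S^\star$ then has no boundary terms, so the observed data satisfy
\begin{equation}\label{e:stein}
\E\big[\phi(y)\,xx^\top\big]\,w^\star=\E\big[(y\phi(y)-\phi'(y))\,x\big].
\end{equation}
This is Stein's identity \cite{Ste72}, as used in truncated score matching \cite{LKW22} and in Stein's method of moments \cite{FGS23}. It is a linear system for $w^\star$ whose coefficients can be estimated by sample means. Two issues arise when $S^\star$ is unknown.

\paragraph{Issue I: Vanishing at unknown endpoints.}
There are at most $2k$ endpoints, and we can avoid them without finding them. Let $\phi$ be periodic and nonzero on only a $1/(20k)$ fraction of each period. After a uniformly random shift, $\phi$ vanishes at all the endpoints with probability at least $0.9$. In that case \eqref{e:stein} holds exactly, whatever the period is.

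\paragraph{Issue II: Keeping the system invertible.}
Such a weight discards most of the samples, so the matrix in \eqref{e:stein} might be nearly singular. Here we use our freedom to choose the period $T$. Normalize $\phi\ge0$ to have average $1$. Then weighting by $\phi$ changes the mass of any interval, under any unit-variance Gaussian, by at most $T$. Hence, for small $T$, the matrix is close to $\E[xx^\top]$, which is well conditioned by Assumption~\ref{a:id}.

\subsection{Related Works}

\paragraph{Stein's Identity and Score Matching.}
For a fixed weight, our estimator is an instance of weighted score matching. Hyv\"arinen \cite{Hyv07} used weights that vanish on the boundary to treat non-negative data, and \cite{LKW22,YDS20} extended this to general known domains. Ebner et al.\ \cite{EFG23} and Fischer, Gaunt, and Swan \cite{FGS23} derive explicit estimators for Gaussians with known truncation from the same identity. Fischer \cite{Fis25} treats discrete distributions truncated to an unknown rectangle.

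\paragraph{Estimation without Learning the Survival Set.}
The work closest to ours in method is by V\'ari-Kakas and Wiedmer \cite{VW26}, who already use Stein's identity to bypass set learning. They learn a Gaussian truncated to an unknown set whose boundary lies in the zero set of a degree-$\ell$ polynomial, in time $(d/\alpha)^{O(\ell)}/\eps^2$, by treating that polynomial as an additional unknown. For our problem with constant $\alpha$, this gives time $d^{O(k)}/\eps^2$ when the features are Gaussian. It does not give the theorem of \cite{KMKC26}, which allows non-Gaussian features and is polynomial in $k$.

The pairwise likelihood of Liang and Qin \cite{LQ00} cancels any selection rule that depends only on $y$. However, it also cancels the intercept, and Assumption~\ref{a:id} allows a constant feature.

\paragraph{Random Shifts.}
Shifting a grid so that it misses most of a given set of objects is a familiar device in approximation algorithms \cite{HM85,Aro98}. The estimate for Issue~II is the classical bound on an oscillating integral against a function of bounded variation. The final majority vote goes back to Nemirovski and Yudin \cite{NY83} and is also used in \cite{KMKC26}. What we add is the observation that a randomly shifted periodic weight resolves both issues at once.

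\section{Preliminaries and Model}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Running times count operations on real numbers, including rounding and drawing a uniform number from $[0,1)$. After merging intervals that meet, we may assume that the intervals of $S^\star$ are disjoint. They may be unbounded, and \emph{endpoint} always means finite endpoint.

\paragraph{Sub-Gaussianity and Moments.}
As in \cite{KMKC26}, the distribution $\cD$ is $\sigma$-sub-Gaussian if, for each unit vector $v$, the centered variable $Z=\ip{v}{x-\E_{x\sim\cD}\,x}$ satisfies $\E_{x\sim\cD}\,e^{Z^2/\sigma^2}\le2$.

\begin{fact}\label{f:sg}
If $\cD$ is $\sigma$-sub-Gaussian with $\sigma\ge1$ and $\|\E_{x\sim\cD}\,x\|\le\beta$, then Assumption~\ref{a:mom} holds with $M=\sigma+\beta$.
\end{fact}
\begin{proof}
Since $e^s\ge1+s^2$ for $s\ge0$, we have $\E_{x\sim\cD}Z^4\le\sigma^4$. Now apply the triangle inequality in $L^4$.
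\end{proof}

\noindent By Cauchy--Schwarz, Assumption~\ref{a:mom} gives, for unit $v$,
\begin{equation}\label{e:mom}
\E_{x\sim\cD}\ip{v}{x}^2\le M^2,\qquad
\E_{x\sim\cD}\|x\|^2\le dM^2,\qquad
\E_{x\sim\cD}\|x\|^4\le d^2M^4 .
\end{equation}

\begin{definition}[Truncated Linear Regression Model]
Let $x\sim\cD$ and $\xi\sim\mathcal N(0,1)$ be independent, and put $y=\ip{w^\star}{x}+\xi$. An \emph{observed sample} is a draw from the law of $(x,y)$ conditioned on $y\in S^\star$.
\end{definition}

\noindent From now on, $\E$ without a subscript is over observed samples. Let $\gamma_x$ be the density of $\mathcal N(\ip{w^\star}{x},1)$, and let $p\ge\alpha$ be the probability that $y\in S^\star$ before truncation. For integrable or non-negative $F$, the definition says that
\begin{equation}\label{e:law}
\E F(x,y)=\frac1p\,\E_{x\sim\cD}\int_{S^\star}F(x,t)\,\gamma_x(t)\,dt .
\end{equation}
For $F\ge0$, enlarging $S^\star$ to $\R$ gives
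\begin{equation}\label{e:dom}
\E F(x,y)\le\frac1\alpha\,\E_{x\sim\cD,\;\xi\sim\mathcal N(0,1)}\,F\big(x,\ip{w^\star}{x}+\xi\big).
\end{equation}

\section{Our Results}

We first define the weight. Put $L=40k$. For a period $T\in(0,1]$ and a shift $u\in[0,1)$, let
\begin{equation}\label{e:phi}
\phi(t)=L\cdot\max\big\{0,\;1-L\cdot\mathrm{dist}(t/T-u,\ \mathbb Z)\big\},
\end{equation}
and set $\phi'=0$ at the corners. The graph of $\phi$ has one triangle per period, with height $L$ and base $2T/L$. This gives the three properties that we use.
\begin{enumerate}[label=P\arabic*.,itemsep=0pt]
\item $\phi$ is continuous and piecewise linear, with $0\le\phi\le L$ and $|\phi'|\le L^2/T$.
\item $\phi$ has period $T$, and its integral over a period is $T$.
\item For each fixed $t$ and uniformly random $u$, we have $\Pr_u[\phi(t)\ne0]=2/L$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Least squares with a randomly shifted weight}\label{alg}
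\begin{algorithmic}[1]
\Require $k$, accuracy $\eps$, period $T$, and $K$ batches of $m$ observed samples each
\For{$j=1,\dots,K$}
  \State Draw a fresh uniform $u\in[0,1)$ and define $\phi$ by \eqref{e:phi}
  \State From the samples $(x_1,y_1),\dots,(x_m,y_m)$ of batch $j$, compute
  \[
  \widehat A=\frac1m\sum_{i=1}^m\phi(y_i)\,x_ix_i^\top,\qquad
  \widehat b=\frac1m\sum_{i=1}^m\big(y_i\phi(y_i)-\phi'(y_i)\big)\,x_i
  \]
  \State Set $w_j=\widehat A^{-1}\widehat b$ (or $w_j=0$ if $\widehat A$ is singular)
\EndFor
\State \Return any $w_j$ within distance $2\eps/3$ of more than half of $w_1,\dots,w_K$ (or $0$ if there is none)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ for which the following holds. Let Assumptions~\ref{a:mass}--\ref{a:id} hold, let $S^\star$ be a union of at most $k$ intervals, and let $\eps,\delta\in(0,1/2)$. Put
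\[
K=\Big\lceil6\ln\frac1\delta\Big\rceil,\qquad
T_0=\frac{\alpha\rho^2}{2kM^2},\qquad
N=C\left(\frac{k^2d^2M^4}{\alpha\rho^4}+\frac{k^6dM^6}{\alpha^3\rho^8\eps^2}\right).
\]
Run Algorithm~\ref{alg} on $n=Km$ independent observed samples, where either
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T=T_0$ and $m\ge N$, or
\item $T=m^{-1/4}$ and $m\ge N^2$.
\end{enumerate}
Then its output $\bar w$ satisfies $\|\bar w-w^\star\|\le\eps$ with probability at least $1-\delta$. The running time is $O(nd^2+K^2d)$, which is $\poly(n)$.
\end{theorem}

\noindent Choice (a) uses fewer samples. With choice (b), the algorithm needs only $k,\eps,\delta$ and the samples.

\begin{remark}[Recovering the theorem of \cite{KMKC26}]
Theorem~3.1 of \cite{KMKC26} gives the same accuracy and confidence in time $\poly(n)$, for an algorithm that is told $(\alpha,\beta,\eps,\delta,R,k)$ and receives
\[
n=\poly\big(d,R,k,1/\eps,\log(1/\delta)\big)^{\poly(\sigma,\beta,1/\rho,1/\alpha)}
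\]
samples. This follows from choice (b) and Fact~\ref{f:sg}. Indeed, $K\lceil N^2\rceil\le Q\cdot\poly(d,k,1/\eps,\log(1/\delta))$ for some $Q=\poly(\sigma,\beta,1/\rho,1/\alpha)$, and $Q\le2^Q\le(1/\eps)^Q$.
\end{remark}

\paragraph{Outline of This Section.}
The analysis has three lemmas, which we state next and prove in Appendix~\ref{app}. For a fixed shift $u$, define
\[
A=\E\big[\phi(y)\,xx^\top\big],\qquad
g(x,y)=\Big(\big(y-\ip{w^\star}{x}\big)\phi(y)-\phi'(y)\Big)\,x .
\]
Whenever $\widehat A$ is invertible, the error of one batch is
\begin{equation}\label{e:err}
\widehat A^{-1}\widehat b-w^\star=\widehat A^{-1}\widehat g,
\qquad\text{where}\qquad
\widehat g=\widehat b-\widehat Aw^\star=\frac1m\sum_{i=1}^m g(x_i,y_i).
\end{equation}
So we need that $g$ has mean zero, that $A$ is well conditioned, and that sample means are accurate. All three lemmas are under the hypotheses of Theorem~\ref{t:main} on the model and on $\eps$.

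\subsection{A Random Shift Removes the Bias}

The first lemma resolves Issue~I. Its conclusion is the identity \eqref{e:stein}.

\begin{lemma}[No Bias]\label{l:bias}
For every $T\in(0,1]$, with probability at least $9/10$ over $u$, we have $\E\,g(x,y)=0$.
\end{lemma}

\subsection{A Short Period Preserves Identifiability}

The second lemma resolves Issue~II. Note that $T_0\le1$, because $\rho^2\le M^2/\alpha$ by \eqref{e:mom} and \eqref{e:dom}.

\begin{lemma}[Conditioning]\label{l:cond}
If $T\le T_0$, then $A\succeq(\rho^2/2)\,I$ for every $u$.
\end{lemma}

\subsection{Learning $w^\star$ from One Batch}

The third lemma passes from expectations to samples.

\begin{lemma}[One Batch]\label{l:batch}
There is an absolute constant $C_1\ge1$ such that, if $T\le T_0$ and
\begin{equation}\label{e:m}
m\ge\frac{C_1}{\alpha\rho^4}\left(k^2d^2M^4+\frac{k^4dM^2}{T^2\eps^2}\right),
\end{equation}
then each $w_j$ satisfies $\|w_j-w^\star\|\le\eps/3$ with probability at least $4/5$.
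\end{lemma}

\section{Conclusion}

Stein's identity is affected by truncation only at the boundary of the survival set. On the line, this boundary is a finite set, and a random weight avoids it. This reduces regression with unknown truncation to solving linear systems.

We have not optimized the dependence on $k$, $M$, $\alpha$, and $\rho$, and we leave the best exponents open. Our argument also does not cover sets that truncate $x$ and $y$ jointly, as studied for Gaussian features in \cite{LMZ24,VW26}, because the endpoints then move with $x$.

\appendix

\section{Detailed Proof of Main Result (Theorem~\ref{t:main})}\label{app}

We start with two second-moment bounds, which also show that $A$ and $\E\,g$ exist. For every $u$ and every $T\le1$, property P1 together with \eqref{e:dom} and \eqref{e:mom} gives
\begin{align}
\E\|\phi(y)\,xx^\top\|_F^2
&\le\frac{L^2}{\alpha}\,\E_{x\sim\cD}\|x\|^4
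\le\frac{L^2d^2M^4}{\alpha},\label{e:varA}\\
\E\|g(x,y)\|^2
&\le\frac1\alpha\,\E_{x\sim\cD,\;\xi\sim\mathcal N(0,1)}\Big[\Big(2L^2\xi^2+\frac{2L^4}{T^2}\Big)\|x\|^2\Big]
\le\frac{4L^4dM^2}{\alpha T^2}.\label{e:varg}
\end{align}

\subsection{Proof of Lemma~\ref{l:bias} (No Bias)}

The intervals of $S^\star$ have at most $2k$ endpoints. By P3 and a union bound, $\phi$ vanishes at all of them with probability at least $1-4k/L=9/10$. Fix such a shift.

Since $\gamma_x'(t)=-(t-\ip{w^\star}{x})\gamma_x(t)$, away from the corners of $\phi$ we have
\[
g(x,t)\,\gamma_x(t)=-(\phi\gamma_x)'(t)\;x .
\]
The function $\phi\gamma_x$ is continuous and piecewise smooth. It vanishes at every endpoint and tends to $0$ at $\pm\infty$. Hence its derivative integrates to $0$ over each interval of $S^\star$. This holds for every $x$, so \eqref{e:law} gives $\E\,g(x,y)=0$. \qed

\subsection{Proof of Lemma~\ref{l:cond} (Conditioning)}

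Let $\Phi(t)=\int_0^t(\phi(s)-1)\,ds$. By P2, $\Phi$ has period $T$. For $t\in[0,T]$, it is the difference of two numbers in $[0,T]$, so $|\Phi|\le T$ everywhere. For any $x$ and any $-\infty\le a\le b\le\infty$, integration by parts gives
\[
\left|\int_a^b(\phi-1)\,\gamma_x\right|
\le T\left(\gamma_x(a)+\int_a^b|\gamma_x'|+\gamma_x(b)\right)
\le T\int_{\R}|\gamma_x'|
=\frac{2T}{\sqrt{2\pi}}\le T .
\]
The second step uses $\gamma_x(a)\le\int_{-\infty}^a|\gamma_x'|$ and $\gamma_x(b)\le\int_b^\infty|\gamma_x'|$. Summing over the intervals of $S^\star$ yields $\big|\int_{S^\star}(\phi-1)\gamma_x\big|\le kT$. So for every unit vector $v$, by \eqref{e:law}, Assumption~\ref{a:id}, and \eqref{e:mom},
\[
v^\top Av
=\E\ip{v}{x}^2+\frac1p\,\E_{x\sim\cD}\left[\ip{v}{x}^2\int_{S^\star}(\phi-1)\,\gamma_x\right]
\ge\rho^2-\frac{kTM^2}{\alpha}.
\]
For $T\le T_0$, the right-hand side is at least $\rho^2/2$. \qed

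\subsection{Proof of Lemma~\ref{l:batch} (One Batch)}

Fix a shift for which $\E\,g=0$. The shift is independent of the samples, so $\widehat A$ and $\widehat g$ are averages of $m$ i.i.d.\ terms with means $A$ and $0$. Chebyshev's inequality, with \eqref{e:varA} and \eqref{e:varg}, gives
\[
\Pr\left[\|\widehat A-A\|_F>\frac{\rho^2}{4}\right]\le\frac{16L^2d^2M^4}{\alpha\rho^4\,m},
\qquad
\Pr\left[\|\widehat g\|>\frac{\rho^2\eps}{12}\right]\le\frac{576L^4dM^2}{\alpha\rho^4T^2\eps^2\,m}.
\]
Since $L=40k$, both bounds are at most $1/20$ under \eqref{e:m} if $C_1$ is large enough. Suppose that neither event occurs. Then $\widehat A\succeq(\rho^2/4)I$ by Lemma~\ref{l:cond}, and \eqref{e:err} gives
\[
\|w_j-w^\star\|\le\frac4{\rho^2}\cdot\frac{\rho^2\eps}{12}=\frac\eps3 .
\]
By Lemma~\ref{l:bias}, the total failure probability is at most $1/10+1/20+1/20=1/5$. \qed

\subsection{Putting Everything Together}

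\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $C=4C_1$. Then $N$ equals the right-hand side of \eqref{e:m} at $T=T_0$, so Lemma~\ref{l:batch} applies in case (a).

In case (b), we have $T^{-2}=\sqrt m\ge N\ge4k^2M^4/(\alpha^2\rho^4)=T_0^{-2}$, so $T\le T_0$. Moreover, since $T,T_0\le1$, the right-hand side of \eqref{e:m} is at most $N/T^2=N\sqrt m\le m$. So the lemma applies in this case too.

Call an index $j$ \emph{good} if $\|w_j-w^\star\|\le\eps/3$. The indices are good independently, each with probability at least $4/5$. By Hoeffding's inequality, more than half are good, except with probability $e^{-2(3/10)^2K}\le\delta$. Suppose that this happens. Any two good candidates are within $2\eps/3$ of each other, so every good candidate passes the test in the last line of Algorithm~\ref{alg}. Two strict majorities intersect, so every candidate that passes the test is within $2\eps/3$ of a good one. Hence $\|\bar w-w^\star\|\le\eps$.

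Each batch takes $O(md^2+d^3)$ operations, and the final test takes $O(K^2d)$. As $m\ge d$, the total is $O(nd^2+K^2d)$.
\end{proof}

\end{document}
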